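# Orthogonal, Independent and Still Entangled: The Limits of Identifiability from Functional Orthogonality

Claude

*Autonomous unpublished manuscript*

## Abstract

Simon, Frossard and De Vleeschouwer (2026) prove that generative models with orthogonal Jacobians are identifiable on a latent hypercube. They also assume real-analyticity up to the boundary and the absence of "purely joint variation" between competing models. We show that identifiability fails completely if either assumption is slightly weakened. In every dimension $d\ge2$, we construct two orthogonal-Jacobian models with independent uniform factors and exactly the same observed distribution, whose latent vectors are arbitrarily close to independent of each other. The models can be real-analytic, with purely joint variation only at the vertices of the cube. They can instead be $C^\infty$, with no such variation anywhere. For two factors, every coupling of the two latent vectors is a limit of such pairs.

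## 1. Introduction

Independent factors cannot be recovered from an arbitrary nonlinear mixture, because any measure-preserving map of the latent space gives another solution (Hyvärinen & Pajunen, 1999; Locatello et al., 2019). A prominent remedy is to require orthogonal columns in the Jacobian of the generator (Gresele et al., 2021). How much of the ambiguity does this remove?

Simon et al. (2026) prove identifiability on a hypercube, for both independent and dependent factors. Besides orthogonality, their argument uses analyticity and a condition on the higher derivatives of the frame relating two models. Their training loss penalizes only non-orthogonality. One would therefore like to drop the other two assumptions, or at least retain a partial guarantee such as a positive correlation between true and learned factors.

We show that no such guarantee exists, even for independent uniform factors and mappings that are non-degenerate on the closed cube. Two solutions can fit the data exactly, have zero orthogonality penalty, and have a Mean Correlation Coefficient (MCC) arbitrarily close to zero.

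## 2. Related Works

Gresele et al. (2021) introduced the orthogonality constraint as *Independent Mechanism Analysis* (IMA) and showed that it excludes several classical spurious solutions. It has since been scaled to images (Galperin & Köthe, 2026). Identifiability is known for local isometries (Horan et al., 2021) and conformal maps (Buchholz et al., 2022). Manring and Huang (2026) obtain it without orthogonality, from analytic mixings and source densities with kinks.

The closest negative results are those of Buchholz et al. (2022). They construct spurious orthogonal solutions for Gaussian and other rotation-invariant observations. In quantile coordinates, these do not extend to embeddings of the closed cube. They also prove rigidity under deformations that are fixed near the boundary, and leave global identifiability open. To our knowledge, no example regular on the closed cube was known, nor any in which all correlations between two solutions tend to zero in a fixed dimension.

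Reducing a defect by adding fast oscillations is the idea of convex integration (Nash, 1954; Gromov, 1986). Müller and Šverák (1999) developed it for Lipschitz maps under a determinant constraint. We need exact analytic solutions, so we also solve a wave equation outside a set of small boxes, in the spirit of geometric control (Bardos et al., 1992). Generating functions for area-preserving maps are classical. Our first example is a nonlinear form of non-uniqueness in the Dirichlet problem for the vibrating string (John, 1941).

## 3. Problem Formulation

Let $\Omega=[0,1]^d$ and let $\mathcal U$ be the uniform law on $\Omega$. An *orthogonal model* is a $C^\infty$ embedding $f:\mathbb R^d\to\mathbb R^n$ with $J_f^\top J_f$ diagonal everywhere. Thus $J_f=Q_fD_f$, where $Q_f$ has orthonormal columns and $D_f$ is positive diagonal.

**Definition 1.** Orthogonal models $f,g$ are *twins* if $g=f\circ h$ for a diffeomorphism $h$ of $\mathbb R^d$ with $h(\Omega)=\Omega$ and $\det J_h=1$. Their *coupling* $\Pi_h$ is the law of $(\hat z,z)$, where $\hat z\sim\mathcal U$ and $z=h(\hat z)$.

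Twins satisfy $f_*\mathcal U=g_*\mathcal U$, and $z,\hat z$ are the two codes of the same observation. Each code has independent non-Gaussian components and a copula of full support.

The *relative frame* is $R=Q_f(h)^\top Q_g$. The second half of Assumption 1 of Simon et al. requires that, at every point,

$$\partial_i^{\,l}R=0\ \text{ for all } i \text{ and } l\ge1\quad\Longrightarrow\quad\partial^{\alpha}R=0\ \text{ for all }|\alpha|\ge1.\tag{1}$$

Their proof (App. A.1, Preliminary 2) shows that $R$ is constant along the edges of $\Omega$. It then applies (1) at a single vertex and concludes by analyticity. This suggests two minimal relaxations.

**Definition 2.** Twins are of *type A* if they are real-analytic and (1) holds on $\Omega$ except at its $2^d$ vertices. They are of *type S* if they are $C^\infty$ and (1) holds on all of $\Omega$. In both cases we require this for both orderings of the pair.

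## 4. Limits of Identifiability

We first describe the ambiguity for two factors, and then use two-factor maps as building blocks. Convergence of laws always means weak convergence.

### 4.1 Two Factors: Every Coupling Is a Limit

**Proposition 1.** *Let $d=n=2$, and let $\Pi$ be any probability law on $\Omega\times\Omega$ with both marginals equal to $\mathcal U$. There is a sequence of twins of type A whose couplings converge to $\Pi$. The same holds for type S.*

Arbitrary measure-preserving maps give the same set of limits. In this sense, the orthogonality constraint removes none of the worst-case ambiguity of nonlinear ICA.

The proof is in App. A.2. It starts from an explicit example. For $0<\epsilon<1/\pi$, define $b:(x,y)\mapsto(u,v)$ implicitly by

$$y=v+\epsilon\cos\pi x\,\sin\pi v,\qquad u=x+\epsilon\sin\pi x\,\cos\pi v.\tag{2}$$

This map preserves the square. It preserves area because $\partial y/\partial v=\partial u/\partial x$ in the variables $(x,v)$. With $\Phi(s)=s+\epsilon\sin\pi s$, we have $u\pm y=\Phi(x\pm v)$. Multiplying the differentials of these two identities gives

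$$du^2+\lambda\,dv^2=\lambda\,dx^2+dy^2,\qquad\lambda=\Phi'(x+v)\,\Phi'(x-v)>0.$$

One metric is thus diagonal in both coordinate systems. Mapping it conformally to the plane gives analytic twins.

For a general area-preserving map $(u,v)$, such a metric exists wherever $-1<u_yv_x<0$. We reach this range by oscillations that barely move any point. The difficulty is that the four Jacobian entries must change sign in pairs, along exactly the same curves.

### 4.2 Any Number of Factors: Complete Entanglement

**Proposition 2.** *For every $d\ge2$, there is a sequence of twins of type A whose couplings converge to $\mathcal U\otimes\mathcal U$. The same holds for type S. One can take $n=d$ for even $d$, and $n=d+n_0$ for odd $d$, where $n_0$ is an absolute constant.*

Each code still determines the other. At any fixed binning of the cube, however, their mutual information tends to zero.

As in Simon et al., let MCC be the mean absolute Spearman correlation under the best matching of components.

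**Corollary 1.** *For every $d\ge2$ and $\epsilon>0$, there are twins of either type such that the MCC between $z$ and $\hat z$ is at most $\epsilon$. Moreover, every encoder has MCC at most $\sqrt{(1+\epsilon)/2}$ against at least one of the two.*

Both statements are proved in App. A.3.

## 5. Discussion and Perspectives

**Sharpness:** Our examples do not contradict the propositions of Simon et al. By their proof, adding (1) at one vertex to type A restores identifiability, as does adding analyticity to type S. Neither assumption can be removed, even with independent factors.

**Training objectives:** Both twins fit the observed law exactly and have zero IMA contrast. No weighting of likelihood and orthogonality can separate them.

**Scope:** The twins are specially constructed, and we give no uniform bound on their derivatives. They do not refute the conjecture of Buchholz et al. that *typical* orthogonal models are identifiable. For $d\ge3$, we do not know whether every coupling is a limit, or whether $n=d$ suffices for odd $d$.

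## 6. Conclusion

Orthogonality, independence, full support and analytic regularity on the closed cube do not together guarantee any correlation between true and learned factors. The guarantee of Simon et al. depends essentially on condition (1) at a vertex, and on the analyticity that carries it into the cube.

## Appendix A. Proofs and Detailed Derivations

Besides Sard's theorem in its parametric form, we use four known results.

- **(F1)** Every law on $[0,1]^2\times[0,1]^2$ with uniform marginals is a limit of laws $\Pi_\phi$, where $\phi$ is a smooth area-preserving diffeomorphism equal to the identity near the boundary (Brenier & Gangbo, 2003).
- **(F2)** For a smooth doubly periodic metric $G$ on $\mathbb R^2$, there is a diffeomorphism $f$ of $\mathbb R^2$ with $J_f^\top J_f$ proportional to $G$ at each point. It is analytic if $G$ is. This is the uniformization theorem for tori.
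- **(F3)** A compact smooth or analytic Riemannian manifold has an isometric embedding of the same class into a Euclidean space whose dimension depends only on that of the manifold (Nash, 1956; Greene & Jacobowitz, 1971).
- **(F4)** On a real-analytic torus, a coherent analytic sheaf is generated by global sections and has vanishing first cohomology (Theorems A and B; Cartan, 1957).

### A.1 Preliminary Results

Until A.3, $\Omega$ is the unit square and maps are written $h(x,y)=(u,v)$. Area-preserving means $\det J_h=1$. Put

$$\Lambda=u_yv_x,\qquad\text{so that}\qquad u_xv_y=1+\Lambda.$$

Fix $k=20$, which covers all losses of derivatives below.

Let $h$ be a smooth area-preserving diffeomorphism of $\Omega$, and let $V$ be an open subset of the interior on which $v_y\ne0$. Then $(x,v)$ are local coordinates on $V$. Write $D_1,D_2$ for their coordinate vector fields and $\operatorname{Hess}$ for the Hessian in these coordinates. Set

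$$p=D_1y=-\frac{v_x}{v_y},\qquad q=D_2u=\frac{u_y}{v_y},\qquad m=D_2y=D_1u=\frac1{v_y}.$$

Then $\Lambda=-pq/m^2$. Locally $y\,dx+u\,dv=dS$ for a generating function $S$, whose Hessian is $\mathcal H=p\,dx^2+2m\,dx\,dv+q\,dv^2$.

**Preliminary 1 (area-preserving perturbations).** *Let $w\in C_c^{k+1}(V)$ satisfy $1+D_1D_2w/m>0$. Then*

$$h_w(x,\;y+D_1w)=(u+D_2w,\;v)\tag{3}$$

*defines an area-preserving $C^k$ diffeomorphism of $\Omega$, equal to $h$ off $\operatorname{supp}w$. It tends uniformly to $h$ as $\sup|dw|\to0$. At corresponding points, its Hessian form is $\mathcal H+\operatorname{Hess}w$.*

*Proof.* The map $(x,y)\mapsto(x,y+D_1w)$ preserves vertical lines, and $(u,v)\mapsto(u+D_2w,v)$ preserves horizontal lines. Both have derivative $1+D_1D_2w/m$ along these lines, and both are the identity off the support. So they are diffeomorphisms with equal Jacobian determinants. The new generating function is $S+w$. $\square$

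The same proof applies to periodic $w$ on the plane.

**Adapted frames.** Given a smooth $\kappa>0$ on $V$, write quadratic forms as

$$m\big[(t+e)\kappa^2dx^2+2\mu\,dx\,dv+(t-e)\kappa^{-2}dv^2\big].$$

Let $(t,e,1)$ be the coefficients of $\mathcal H$, and $(t',e',\mu')$ those of $\mathcal H+\operatorname{Hess}w$. Preliminary 1 applies when $\mu'>0$. The old and new values of $\Lambda$ are

$$\Lambda=e^2-t^2,\qquad\Lambda'=(e'^2-t'^2)/\mu'^2.\tag{4}$$

Given also a smooth $\psi:V\to(-\pi/2,\pi/2)$, put $\vartheta=\pi/4-\psi/2$ and

$$\omega_+=\sqrt2\,(\kappa\cos\vartheta\,dx+\kappa^{-1}\sin\vartheta\,dv),\qquad\omega_-=\sqrt2\,(\kappa\sin\vartheta\,dx-\kappa^{-1}\cos\vartheta\,dv).$$

Define $\alpha,\beta,\gamma$, which depend linearly on $w$, by

$$\operatorname{Hess}w=m(\alpha\,\omega_+^2+\beta\,\omega_-^2+\gamma\,\omega_+\omega_-).$$

The coefficients of $m\omega_\pm^2$ are $(1,\pm\sin\psi,\pm\cos\psi)$. Those of $m\omega_+\omega_-$ are $(0,\cos\psi,-\sin\psi)$. Hence

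$$t'=t+\alpha+\beta,\qquad\mu'+ie'=1+ie+(\alpha-\beta+i\gamma)\exp(i\psi).\tag{5}$$

**Preliminary 2 (two waves and an exact correction).** *There is an absolute constant $K$ with the following property. Let $Z\subset V$ be compact, $\chi\in C_c^\infty(V)$, $T_0,E\in C^\infty(V)$ and $\delta,\epsilon>0$, with $|E|\le\delta$. Then there are $w\in C_c^{k+1}(V)$ and continuous $A,B:V\to[-1,1]$ such that:*

1. *$|dw|<\epsilon$;*
2. *$|\alpha-\chi A|+|\beta-\chi B|+|\gamma|\le K\delta$ on $V$;*
3. *$\gamma=E$ exactly on $\Sigma=Z\cap\{|T_0+A+B|\le1/10\}$;*
4. *$dt'\ne0$ at every zero of $t'$ in $Z$.*

*Proof.* Only the values of $A,B$ on $Z\cup\operatorname{supp}\chi$ matter. Shrinking $V$, we may assume that all data are smooth near $\overline V$. Let $N$ be a large frequency. Constants in $O(1/N)$ may depend on the data. The symbol $\lesssim$ denotes an absolute constant, valid once $N$ is large enough.

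*(i) Phases.* Since $\omega_+\wedge dx\ne0$, the kernel of $\omega_+$ is spanned by a field $\partial_x+a(x,y)\partial_y$. Extend $a$ to the plane with compact support. Let $\xi$ be the height at which the integral curve through a point meets $\{x=0\}$. Then $d\xi=\nu_+\omega_+$ on $V$, with $\nu_+$ bounded away from zero and infinity. Likewise, find $\eta$ with $d\eta=\nu_-\omega_-$.

Let $X_\pm$ be the frame dual to $\omega_\pm$. Let $\|F\|_j$ be the largest sup norm obtained by applying at most $j$ of the operators $N^{-1}X_\pm$ to $F$.

*(ii) Waves.* For fixed $a\in C_c^\infty(V)$, $l>0$ and $c\in\mathbb R$, the function

$$w=-ma\,(lN\nu_+)^{-2}\cos(lN\xi+c)\tag{6}$$

has $dw=O(1/N)$. It also has $(\alpha,\beta,\gamma)=(a\cos(lN\xi+c),0,0)+O(1/N)$ in $\|\cdot\|_k$.

Choose a smooth $\chi_0\ge0$, compactly supported in $(-1,1)$, whose integer translates sum to one. Define the finite sum

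$$A=\sum_{j\in\mathbb Z}\chi_0(j+\log_3|\nu_+|)\cos(3^jN\xi),$$

and define $B$ in the same way from $\nu_-$ and $\eta$. Every active term has $1/3<3^j|\nu_+|<3$. Thus $|A|,|B|\le1$ and $\|A\|_k,\|B\|_k\lesssim1$.

Summing terms (6) and their analogues for $\eta$ gives $w_0$ with $dw_0=O(1/N)$ and $(\alpha,\beta,\gamma)=(\chi A,\chi B,0)+O(1/N)$ in $\|\cdot\|_k$. Put $T=T_0+A+B$.

*(iii) Local coordinates.* Cover $Z$ by finitely many small open squares $V_i\subset V$, independent of $N$, with at most nine through any point. Choose them so that $(\xi,\eta)$ are coordinates on $V_i$ and $\nu_\pm/\nu_\pm(P_i)\in[1/2,2]$ there, where $P_i$ is the center. Take a subordinate partition of unity $\rho_i$, summing to one on a compact neighborhood $Z'$ of $Z$. On $V_i$ use

$$s=N\xi/\nu_+(P_i),\qquad r=N\eta/\nu_-(P_i).$$

Fixed smooth functions have derivatives $O(1/N)$ in $(s,r)$. So the $C^j(s,r)$ norms are equivalent to $\|\cdot\|_j$ with absolute constants, for $j\le k+1$.

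Since $\gamma=2\operatorname{Hess}w(X_+,X_-)/m$, any $W$ supported in $V_i$ satisfies

$$\gamma[mN^{-2}W]=g_i\,W_{sr}+L_iW,\qquad\|L_iW\|_k=O(1/N)\,\|W\|_{k+1}.\tag{7}$$

Here $g_i=2\nu_+\nu_-/(\nu_+\nu_-)(P_i)\in[1/2,8]$, and $L_i$ is a differential operator of order one.

Fix an absolute $\ell<1$ such that $T$ varies by at most $1/20$ on $(s,r)$-boxes of side $\ell$. Take a lattice partition of unity subordinate to such boxes.

*(iv) Moving a source away from $\{|T|\le1/5\}$.* Put $\Sigma'=Z'\cap\{|T|\le1/5\}$. Suppose a box $I\times I'$ meets $\Sigma'\cap\operatorname{supp}\rho_i$ at $(s_0,r_0)$. For large $N$, everything within coordinate distance $100$ of this point lies in $V_i$.

On the segment $[s_0+1,s_0+40]\times\{r_0\}$, the lowest active frequency of $A$ has period below $12\pi$. All other active frequencies are odd multiples of it. Hence $A$ attains both $1$ and $-1$ on the segment. The same holds for $B$ in the $r$-direction. We can therefore choose $s_1\in[s_0+1,s_0+40]$ and $r_1\in[r_0+1,r_0+40]$ with

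$$|A(s_1,r_0)-A(s_0,r_0)|=\tfrac12,\qquad|B(s_0,r_1)-B(s_0,r_0)|=1.$$

The derivatives $A_r$, $B_s$ and $\nabla T_0$ are $O(1/N)$. So at each of $(s_1,r_0)$, $(s_0,r_1)$ and $(s_1,r_1)$ we have $|T|\ge\frac12-\frac15-O(1/N)$. With $I_1=I+s_1-s_0$ and $I_1'=I'+r_1-r_0$, it follows that

$$|T|>1/5\quad\text{on}\quad I_1\times I',\quad I\times I_1',\quad I_1\times I_1'.\tag{8}$$

Let $c_1(s)$ be a smooth step from $1$ to $0$ across $I_1$, and let $c_2(r)$ be such a step across $I_1'$. For $F_0\in C^k$ supported in $I\times I'$, put

$$W=c_1(s)\,c_2(r)\int_{-\infty}^s\int_{-\infty}^rF_0.$$

This function is supported in a rectangle with sides at most $41$. We have $\|W\|_{k+1}\lesssim\|F_0\|_k$, since the first derivative applied to the double integral removes one integration. By the product rule, $W_{sr}-F_0$ is supported in the three boxes (8).

*(v) Exact solution.* Let $F\in C^k$ be supported in $\Sigma'$. Split each $\rho_iF/g_i$ with the lattice partition, and apply (iv) to each piece. Put $\mathcal RF=mN^{-2}\sum W$, which is linear in $F$. The supports have absolutely bounded overlap, so

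$$|d\mathcal RF|=O(1/N)\|F\|_k,\qquad(|\alpha|+|\beta|+|\gamma|)[\mathcal RF]\lesssim\|F\|_k.$$

Let $\mathcal EF=\sum L_iW$. By (7) and (8),

$$\gamma[\mathcal RF]=F+\mathcal EF\ \text{ on }\Sigma',\qquad\|\mathcal EF\|_k=O(1/N)\|F\|_k.$$

Multiplying a fixed cutoff by a function of $T$ gives $\zeta$ supported in $\Sigma'$, equal to one on $\Sigma$, with $\|\zeta\|_k\lesssim1$. On the Banach space of $C^k$ functions supported in $\Sigma'$, the operator $\zeta\mathcal E$ has norm at most $1/2$ for large $N$. Thus

$$\mathcal SE_1=\mathcal R(1+\zeta\mathcal E)^{-1}(\zeta E_1)$$

is defined for every $E_1\in C^k$. It obeys the same bounds as $\mathcal R$, and $\gamma[\mathcal SE_1]=E_1$ on $\Sigma$. Since $\|E\|_k\le\delta+O(1/N)$, the function $w=w_0+\mathcal S(E-\gamma[w_0])$ has properties 1–3 for large $N$.

*(vi) Regular zeros.* Take $w_1,w_2$ from (6) with $a=1$ near $Z$, $l=1$, and $c=0,-\pi/2$. Replace $w_j$ by $w_j-\mathcal S\gamma[w_j]$. Then $\gamma[w_j]=0$ on $\Sigma$. Near $Z$, their values of $\alpha+\beta$ are $\cos N\xi+O(1/N)$ and $\sin N\xi+O(1/N)$, which never vanish together.

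Fix a large $N$. By the parametric Sard theorem, $w+a_1w_1+a_2w_2$ has property 4 for almost every $(a_1,a_2)$. Small values preserve properties 1–3, after enlarging $K$. $\square$

**Preliminary 3 (removing the region $\Lambda>0$).** *Let $h$ be a smooth area-preserving diffeomorphism of $\Omega$, and let $U$ be an open subset of the interior on which $\Lambda>-1$. Suppose that $U\cap\{\Lambda\ge-25\sigma^2\}$ is compact for some $\sigma\in(0,1/20]$.*

*Then $h$ is a uniform limit of area-preserving $C^k$ diffeomorphisms that equal $h$ off a compact subset of $U$. Each satisfies $-1<\Lambda<0$ on $U$, except on finitely many disjoint closed curves, where $u_y$ and $v_x$ both vanish with nonzero gradients.*

*Proof.* Note that $v_y\ne0$ on $U$. Fix $\epsilon_0>0$ with $2(2K+1)\sqrt{\epsilon_0}<\sigma/10$. We make finitely many perturbations. By property 1, each is as small as we wish in the uniform norm.

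*(i) Reduction to $\Lambda\le\epsilon_0$.* Let $M_0$ be the initial supremum of $\Lambda$ on $U$. Suppose the current supremum $M$ lies in $[\epsilon_0,M_0]$. Put

$$V=U\cap\{\Lambda>M/4\},\qquad Z=U\cap\{\Lambda\ge M/2\}.$$

On $V$ we have $pq<0$. Choose $\kappa^4=-p/q$, so that $t=0$, and choose $\psi=\arctan e$. Then $\tan^2\psi=\Lambda\in[\epsilon_0/4,M_0]$.

Apply Preliminary 2 with $T_0=0$, $E=-\delta\operatorname{sgn}\psi$, and $0\le\chi\le1/10$ equal to $1/10$ on $Z$. For $K\delta\le1/20$ we have $|\alpha|+|\beta|+|\gamma|\le1/4$, so $\mu'\in[3/4,5/4]$. Equations (4) and (5) give

$$\Lambda'=\tan^2\!\Big(\psi+\arctan\frac{\gamma}{\sec\psi+\alpha-\beta}\Big)-\frac{(\alpha+\beta)^2}{\mu'^2}\ \ge\ -\frac19.$$

There are constants $c,C>0$, depending only on $\epsilon_0$ and $M_0$, such that for small $\delta$:

- On $\Sigma$, $\gamma=-\delta\operatorname{sgn}\psi$, so $\Lambda'\le M-c\delta$.
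- On $Z\setminus\Sigma$, $|\alpha+\beta|\ge1/100-K\delta$, so $\Lambda'\le M+C\delta-c$.
- On $V\setminus Z$, $\Lambda'\le M/2+C\delta$.

Fix $\delta$ small in terms of $\epsilon_0$ and $M_0$ alone, and replace $w$ by a smooth $C^2$-approximation. The resulting smooth map has $\Lambda\le M-c\delta/2$ on $U$. It satisfies the hypotheses with the same $U$ and $\sigma$. The decrement does not depend on the current map, so finitely many steps give $\Lambda\le\epsilon_0$.

*(ii) Choice of the last frame.* Now put $V=U\cap\{\Lambda>-25\sigma^2\}$ and $\delta=2\sqrt{\epsilon_0}$. With $p_0=p/m$ and $q_0=q/m$, choose $\psi=0$ and

$$\kappa^8=(p_0^2+\tau)/(q_0^2+\tau).$$

Then $t+e=p_0(p_0^2+\tau)^{-1/2}\big[(p_0^2+\tau)(q_0^2+\tau)\big]^{1/4}$, and symmetrically for $t-e$. The functions $p_0,q_0$ are bounded on $V$. So as $\tau\downarrow0$, uniformly on $V$,

$$t+e\to\operatorname{sgn}(p_0)|\Lambda|^{1/2},\qquad t-e\to\operatorname{sgn}(q_0)|\Lambda|^{1/2}.$$

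Since $\Lambda=-p_0q_0$, this gives $|e|\to\max(\Lambda,0)^{1/2}$. Fix $\tau$ so that $|e|\le\delta$. By (4), $|t|\le6\sigma$ on $V$, and $Z=V\cap\{|t|\le3\sigma\}$ is compact.

*(iii) The exact step.* Apply Preliminary 2 with $T_0=t/\sigma$, $E=-e$, and $0\le\chi\le\sigma$ equal to $\sigma$ on $Z$. Put $\bar t=t+\chi(A+B)$. Then

$$|t'-\bar t|\le K\delta,\qquad|e'|\le(K+1)\delta,\qquad|t'|\le9\sigma,\qquad\mu'\ge1-3\sigma.$$

The last two bounds give $\Lambda'>-1$. Where $|\bar t|\ge\sigma/10$, the first two give $|t'|>|e'|$, and hence $\Lambda'<0$.

The remaining open set $\{|\bar t|<\sigma/10\}$ lies in $\Sigma$. There $e'=e+\gamma=0$, so the new map has

$$u_y=\kappa^{-2}t'/\mu',\qquad v_x=-\kappa^2t'/\mu'.$$

The zero set of $t'$ is compact and, by property 4, regular. It is therefore a finite union of disjoint closed curves, as required. $\square$

**Good maps.** Call a map of the plane *symmetric* if it commutes with the reflections in the lines $x\in\mathbb Z$ and $y\in\mathbb Z$. A symmetric diffeomorphism preserves $\Omega$ and differs from the identity by a $2\mathbb Z^2$-periodic map. Its entries $u_y,v_x$ vanish on all those lines. An area-preserving symmetric diffeomorphism is *good* if:

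- **(G1)** The quotients of $u_y$ and $v_x$ by $\sin\pi x\sin\pi y$, extended by continuity, do not vanish on $\partial\Omega$.
- **(G2)** In the open square, $-1<\Lambda<0$ except on finitely many disjoint closed curves. On each curve, either both off-diagonal entries or both diagonal entries of $J_h$ vanish, with nonzero gradients.

**Preliminary 4 (analytic approximation).** *Every good $C^k$ map $h$ is a $C^3$-limit of good analytic maps.*

*Proof.* *(i) Approximating the map.* Convolution with a narrow Gaussian gives symmetric analytic diffeomorphisms tending to $h$ in $C^k$. Let $\rho$ be the Jacobian determinant of one of them. It is invariant under the reflections and has integral one over $\Omega$. With $\bar\rho(x)=\int_0^1\rho(x,s)\,ds$, the Darmois map

$$(x,y)\mapsto\Big(\int_0^x\bar\rho,\ \ \bar\rho(x)^{-1}\!\int_0^y\rho(x,s)\,ds\Big)$$

is symmetric and analytic, with determinant $\rho$. Precomposing with its inverse gives symmetric analytic area-preserving maps $h_j\to h$ in $C^{k-1}$.

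*(ii) Approximating the curves.* Let $c(s)=(x,y)$ parametrize a curve on which $u_y=v_x=0$, and write $h\circ c=(u,v)$. Along it $J_h=\operatorname{diag}(m,1/m)$, so

$$\dot y=m\dot v,\qquad\dot u=m\dot x.\tag{9}$$

The function $m$ is $L^2(ds)$-orthogonal to $\dot x$, $\dot v$ and $\frac{d}{ds}(xv)$. The first two relations say that $u$ and $y$ are periodic. The third says that $c$ and $h\circ c$ enclose the same signed area.

These three functions are linearly independent. Otherwise the immersed closed curve $(x,v)$ would lie in a line, a hyperbola or two crossing lines.

Approximate $x,v,m$ by trigonometric polynomials. Project the new $m$ onto the orthogonal complement of the three new functions, and integrate (9). By linear independence, the projection changes $m$ by an amount tending to zero. We obtain analytic closed curves $c_j,\tilde c_j$ and analytic diagonal matrices $M_j(s)$ of determinant one, with

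$$(c_j,\tilde c_j,M_j)\to(c,\;h\circ c,\;J_h\circ c)\quad\text{in }C^{k-2}.$$

The matrix $M_j$ carries the velocity of $c_j$ to that of $\tilde c_j$, and the two curves enclose equal signed areas.

On a curve where the diagonal entries vanish, do the same with $(v,1-u)$ in place of $(u,v)$. This gives antidiagonal $M_j$.

*(iii) Matching them.* We seek a map near the identity that sends $a=h_j\circ c_j$ to $\tilde c=\tilde c_j$, with Jacobian $L=M_j(J_{h_j}\circ c_j)^{-1}$ along the curve. Subscripts $1,2$ now denote components. By (3), $\mathrm{id}_w$ does this if, along the curve $\Gamma=(a_1,\tilde c_2)$,

$$\nabla w=(a_2-\tilde c_2,\ \tilde c_1-a_1),\qquad\operatorname{Hess}w=\frac1{L_{22}}\begin{pmatrix}-L_{21}&1-L_{22}\\1-L_{22}&L_{12}\end{pmatrix}.\tag{10}$$

These data are consistent. Since $\det L=1$ and $L$ matches the velocities, the derivative of the prescribed gradient equals the prescribed Hessian applied to $\dot\Gamma$. The integral of the gradient around $\Gamma$ is $\oint a_2\,da_1+\oint\tilde c_1\,d\tilde c_2$, which vanishes because the areas agree.

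For large $j$, the curves $\Gamma$ are embedded and disjoint, and the data (10) tend to zero in $C^{k-2}$. Realize them by a function quadratic in the normal distance to $\Gamma$. Cut it off in a fixed tubular neighborhood, and extend it oddly across the grid lines. This gives smooth functions $w^\circ\to0$ in $C^4$ on $\mathbb R^2/2\mathbb Z^2$, analytic near the curves.

Let $\mathcal I$ be the ideal sheaf of the curves and their reflections. Apply (F4) to $\mathcal I^3$. Vanishing of cohomology gives a global analytic $w^1$ with the same 2-jet as $w^\circ$ along the curves. Global generation and a partition of unity give a finite sum

$$w^\circ-w^1=\sum_l\varphi_ls_l,$$

with $s_l$ global sections of $\mathcal I^3$ and $\varphi_l$ smooth. Approximate each $\varphi_l$ by trigonometric polynomials, and antisymmetrize over the reflections. This gives analytic $w\to0$ in $C^4$, odd across the grid lines and satisfying (10).

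The maps $H_j=\mathrm{id}_w\circ h_j$ are symmetric, analytic and area-preserving. They tend to $h$ in $C^3$ and satisfy $J_{H_j}\circ c_j=M_j$.

*(iv) Goodness.* The quotients in (G1) depend continuously on a symmetric map in $C^3$. So (G1) persists, as does $-1<\Lambda<0$ at interior points near the boundary.

In a thin fixed tube around a curve $c$, the two relevant entries of $J_{H_j}$ have nonzero normal derivatives, with the same signs as for $h$. Both vanish on $c_j$, which crosses every normal segment. So they vanish nowhere else in the tube, and (G2) holds there. Elsewhere (G2) persists by compactness. $\square$

**Gates.** A *gate* is a smooth symmetric area-preserving diffeomorphism $h$, together with a smooth $2\mathbb Z^2$-periodic diagonal metric $G$ such that $h^*G$ is diagonal. The matrix

$$R=G(h)^{1/2}\,J_h\,(h^*G)^{-1/2}$$

is a rotation. Call its angle $\theta$. Diagonal scalings preserve the ratio of the off-diagonal product to the determinant, so $\sin^2\theta=-\Lambda$. On $\partial\Omega$ we have $R=I$. The inverse of a gate is a gate with angle $-\theta\circ h^{-1}$.

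A good analytic map is an analytic gate. Indeed, by (G1) and (G2),

$$\lambda=-\frac{u_xu_y}{v_xv_y}\tag{11}$$

extends to a positive periodic analytic function. The pullback of $G=du^2+(\lambda\circ h^{-1})\,dv^2$ has off-diagonal entry $u_xu_y+\lambda v_xv_y=0$.

Both this gate and its inverse have the following property.

- **(P)** The normal derivative of $\theta$ is nonzero on the open sides of $\Omega$. At every point of $\Omega$ other than a corner, some pure derivative of $\theta$ is nonzero.

The first claim follows from (G1). It shows that $\theta$ is non-constant on each horizontal line through the interior. Analyticity then gives the second claim.

**Preliminary 5 (flat corners).** *Every good analytic map is a uniform limit of smooth gates such that the gate and its inverse satisfy (P), and all derivatives of $\theta$ vanish at the corners.*

*Proof.* We change the generating function near the origin, keeping it odd in each variable. The other lattice points are treated in the same way, periodically. It suffices to obtain three properties on the modified disc: $q/p$ is smooth and positive, $d\theta\ne0$ off the origin, and $\theta$ is flat at the origin. Then (11), which reads $\lambda=(u_x/v_y)(q/p)$, defines a gate, and (P) persists.

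By symmetry,

$$S=xv\,(m_0+a_1x^2+a_2v^2+\varrho),$$

where $m_0>0$, and $\varrho$ is even in each variable and vanishes to order four. Goodness gives $a_1a_2>0$.

First multiply $\varrho$ by a radial cutoff that vanishes within radius $r$ and equals one beyond radius $2r$. The new remainder is $O(r)$ in $C^3$ on the disc of radius $2r$. There $p/(xv)$, $q/(xv)$ and $m$ are within $O(r)$ of $6a_1$, $6a_2$ and $m_0$ in $C^1$. Thus $\sin\theta=xv\,\Theta$, with $\Theta$ close in $C^1$ to a nonzero constant. For small $r$, the first two properties hold.

Within radius $r$ we now have

$$S=m_0xv+c\,(\ell_+^4-\ell_-^4),\qquad\ell_\pm=|a_1|^{1/2}x\pm|a_2|^{1/2}v,\qquad c\ne0.$$

Choose a smooth even $\varphi$, flat at zero, with $\varphi'''>0$ on $(0,\infty)$ and $\varphi(s)=s^4$ for $|s|\ge1$. To construct it, flatten $24s$ on a tiny interval at zero, keeping it positive for $s>0$. Restore its moments of orders $0,1,2$ on $[0,1]$ by small bumps in $(1/2,1)$, and integrate three times.

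Put $\varphi_\delta(s)=\delta^4\varphi(s/\delta)$. Replace $\ell_\pm^4$ by $\varphi_\delta(\ell_\pm)$, cutting off the change radially between $r/2$ and $r$. On that annulus, the change is supported away from the axes and tends to zero in $C^3$ as $\delta\to0$. The first two properties therefore persist there.

Within radius $r/2$, we have $q/p=a_2/a_1$ and

$$\sin\theta=\pm\frac{F_+-F_-}{F_++F_-},\qquad F_\pm=\frac{m_0}2+c\sqrt{a_1a_2}\,\varphi_\delta''(\ell_\pm)>0.$$

This is flat at the origin. Its differential vanishes only where $\ell_+=\ell_-=0$. Letting $r$ and then $\delta$ be small makes the change of the map uniformly small. $\square$

### A.2 Proof of Proposition 1

*Step 1: an initial map.* Uniform convergence of maps implies convergence of their couplings. By (F1), it suffices to approximate uniformly a smooth area-preserving $\phi$ equal to the identity near $\partial\Omega$. Take a closed square $\Omega'$ inside the open square, whose interior contains the support of $\phi-\mathrm{id}$.

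The map $b$ of (2) is symmetric and has

$$p=q=-\epsilon\pi\sin\pi x\sin\pi v,\qquad m=1+\epsilon\pi\cos\pi x\cos\pi v.$$

For small $\epsilon$, it is close to the identity, satisfies (G1), and has $-1/4<\Lambda<0$ in the open square. Put $h_0=b\circ\phi$.

*Step 2: a good map.* Using $\Lambda$ for $h_0$, define the disjoint open sets

$$U_1=\operatorname{int}\Omega'\cap\{\Lambda>-1/2\},\qquad U_2=\{\Lambda<-1/2\}\subset\operatorname{int}\Omega'.$$

Since $\Lambda<0$ on $\partial\Omega'$, Preliminary 3 applies on $U_1$ with small $\sigma$.

The quarter turn $(u,v)\mapsto(v,1-u)$ changes $\Lambda$ into $-1-\Lambda$. Up to signs, it exchanges the diagonal and off-diagonal entries of the Jacobian. Apply Preliminary 3 to the turned map on $U_2$, and turn back.

The two modifications have disjoint compact supports, and each preserves the image of its support. They combine into one diffeomorphism, equal to $b$ near $\partial\Omega$. Its symmetric extension is a good $C^k$ map, arbitrarily close to $h_0$ on $\Omega$.

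*Step 3: twins.* Preliminary 4 gives a nearby analytic gate $(h,G)$ satisfying (P), as does its inverse. Take $f$ from (F2) and put $g=f\circ h$. Then $J_f^\top J_f$ and $J_g^\top J_g$ are proportional to $G$ and $h^*G$. So $f,g$ are twins, and their relative frame is the rotation by $\theta$.

By (P), the premise of (1) fails away from the corners, so (1) holds there. The twins are therefore of type A.

For type S, apply Preliminary 5 before (F2). The conclusion of (1) then holds at the corners as well. $\square$

### A.3 Proof of Proposition 2 and Corollary 1

*Step 1: even dimensions.* Take products of the twins of Proposition 1, with $\Pi=\mathcal U\otimes\mathcal U$. Products of twins are twins, and their couplings converge to the uniform law.

The relative frame is block diagonal, and each block depends only on its own variables. By (P), all its pure derivatives can vanish only at a vertex. For type S, all derivatives vanish there. So the type is preserved.

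*Step 2: three factors.* Let $h_1,h_2$ be gates from A.2, both of the same type. Put

$$h=(\mathrm{id}\times h_2)\circ(h_1\times\mathrm{id}).$$

Write $(y_1,y_2,y_3)$ for the intermediate coordinates. Rescale the target metric of $h_1$ to $\lambda_1dy_1^2+dy_2^2$, and the source metric of $h_2$ to $dy_2^2+\lambda_2dy_3^2$. The periodic metric

$$G=\lambda_1(y_1,y_2)\,dy_1^2+dy_2^2+\lambda_2(y_2,y_3)\,dy_3^2$$

has diagonal pullback under both $h_1\times\mathrm{id}$ and $\mathrm{id}\times h_2^{-1}$.

For small $\epsilon$, the form $G-\epsilon^2|dy|^2$ is a metric on the 3-torus. By (F3), it is induced by a periodic map $F_0:\mathbb R^3\to\mathbb R^{n_0}$ of the same regularity. Then $F(y)=(F_0(y),\epsilon y)$ embeds $\mathbb R^3$ and induces $G$. Hence

$$f=F\circ(\mathrm{id}\times h_2^{-1}),\qquad g=F\circ(h_1\times\mathrm{id})$$

are twins with transition $h$.

Their relative frame is the product of plane rotations $R_{23}(\theta_2)R_{12}(\theta_1)$. Its first row determines $\theta_1$, and its last column determines $\theta_2$.

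Suppose all pure derivatives of $R$ vanish at $\hat z$. Then so do those of both angles. By (P) for $h_1$, the point $(\hat z_1,\hat z_2)$ is a corner. There $y_2\in\{0,1\}$ and $\partial y_2/\partial\hat z_2\ne0$. The first part of (P) for $h_2$ then forces $\hat z_3\in\{0,1\}$. Thus $\hat z$ is a vertex, and for type S both angles are flat there. The inverse transition has the same form with the indices reversed, so the twins have the required type.

*Step 3: their coupling.* Choose $h_1$ so that the law of $(\hat z_1,\hat z_2,y_1)$ is close to uniform. Since $\hat z_3$ is independent of these variables, the law of $(\hat z,y_1)$ is also close to uniform.

Keep $h_1$ fixed and let $\Pi_{h_2}\to\mathcal U\otimes\mathcal U$. The vector $y$ is uniform, with $z_1=y_1$ and $(z_2,z_3)=h_2(y_2,y_3)$. So the law of $(y,z_2,z_3)$ converges to the uniform law on $[0,1]^5$. As $\hat z$ is a fixed continuous function of $y$,

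$$\Pi_h\longrightarrow\operatorname{Law}(\hat z,y_1)\otimes\operatorname{Unif}([0,1]^2).$$

A diagonal sequence gives $\Pi_h\to\mathcal U\otimes\mathcal U$ for $d=3$. Products with two-factor twins, as in Step 1, give every odd $d$, with $n=d+n_0$. This proves Proposition 2.

*Step 4: correlations.* The Spearman correlation of $z_i$ and $\hat z_j$ is $12\,\mathbb E[z_i\hat z_j]-3$. By Proposition 2, all of these can be made at most $\epsilon$ in absolute value. This proves the first claim of Corollary 1.

Let $Y$ be the standardized rank of one output of an encoder. Let $Z_i,\hat Z_j$ be the standardized factors matched to it in the two models. By Cauchy–Schwarz,

$$|\mathbb E\,YZ_i|+|\mathbb E\,Y\hat Z_j|=\max_\pm\big|\mathbb E\,Y(Z_i\pm\hat Z_j)\big|\le\sqrt{2+2\epsilon}.$$

Averaging over the outputs, the two MCC values sum to at most $\sqrt{2+2\epsilon}$. One of them is therefore at most $\sqrt{(1+\epsilon)/2}$. $\square$
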